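# Optimal Temporal Resolution from a Snapshot of a Supercritical Duplication–Divergence Network

Claude

*Autonomous unpublished manuscript*

## Abstract

How close in time can two nodes of a growing network be and still be put in the right order from one unlabeled snapshot? We answer this question for the duplication–divergence model of protein interaction networks, with $n$ nodes, edge retention probability $p<1$ and mutation rate $r\ge0$, in the supercritical regime $\beta=p+\log p>0$. For a typical pair of non-isolated nodes the answer is $n/d$ up to a polylogarithmic factor, where $d$ is the smaller of their degrees. Below this scale no estimator beats a coin toss. Above it, a polynomial-time estimator that needs no model parameters is correct with high probability. For $r>0$ the two bounds give the optimal tradeoff between precision and density in closed form. Among pairs that arrived $n^{1-\beta}\exp(z\log(1/p)\sqrt{\log n})$ steps apart, the best precision at density $\varepsilon$ tends to $\frac12+\frac12\min\{1,\Phi(z)^2/\varepsilon\}$, where $\Phi$ is the standard normal distribution function. For each $\varepsilon$, one partial order attains this limit for all $z$.

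## Introduction

Protein interaction networks grow largely by gene duplication. A new protein begins with some of the interactions of an existing one and acquires a few of its own. Usually only the present network can be measured, so the order of these events has to be inferred from its structure.

Sreedharan, Magner, Grama and Szpankowski [1] formulated this inference as a tradeoff. An estimator outputs a partial order, and is judged by how many pairs it compares (density) and how often it is right (precision). For preferential attachment they showed that every total order estimator inverts a positive fraction of the pairs, and they bounded the optimal tradeoff numerically.

Their measures average over all pairs, most of which arrived far apart. To reconstruct a sequence of events one needs the tradeoff at each separation in time, and in particular the smallest separation that the snapshot can resolve.

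**Our contributions.** We determine this resolution for the duplication–divergence model when $pe^p>1$. For positive mutation rate we also find the exact limit of the optimal precision–density curve at every time scale.

Neighborhood overlap dates a node of degree $d$ to within about $n/\sqrt d$ steps. The true resolution is much finer, about $n/d$. To reach it we recover the directions of individual edges, and prove that two typical nodes are joined by a directed path through nodes that all arrived in the short interval between them. Mutations produce wrongly directed edges, and we show how to keep these from corrupting the order. The matching converse moves a node through time while almost preserving the probability of the history.

**Prior works.** The model is due to Pastor-Satorras, Smith and Solé [2]; see also Chung et al. [3]. The closest work is by Turowski, Sreedharan and Szpankowski [4], who pose the optimization problem of [1] for this model and study it by importance sampling and linear programming. They note that all node orders are feasible, that these orders are not equally likely, and that degrees are poor indicators of age. Likelihood methods for related duplication models, which already use shared neighbors to detect duplicates, appear in [5, 6]. Young et al. [7] study recoverability under nonlinear attachment, and rigorous error rates for growing trees are proved in [8, 9]. We know of no earlier determination of the resolution, or of the curve below, for a duplication model.

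On the probabilistic side, Hermann and Pfaffelhuber [10] identified $pe^p=1$ as the critical point for the proportion of isolated nodes. Log-normal behavior of a typical degree above that point is due to Barbour and Lo [11], and we prove the two-node version that we need. Dey et al. [12] study degrees and local limits in a related model. Our path count uses the weighted second moment method of percolation theory [13].

## Results

Fix $0<p<1$, a connected seed graph on $n_0\ge2$ nodes, and $0\le r\le n_0$. Given the graph $G_t$ on $[t]$, node $t+1$ picks a uniform *parent* $\mathrm{pa}(t+1)\in[t]$. Independently, it links to each neighbor of its parent with probability $p$, and to each remaining node with probability $r/t$. Edges of the second kind are *mutation edges*.

An estimator, possibly randomized, sees a uniformly relabeled copy of $G_n$ and outputs a partial order $\prec$. We write $d(x)$ for the degree of $x$ in $G_n$ and $d(x,w)$ for the number of common neighbors of $x$ and $w$. Logarithms are natural, and
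$$\ell=\log(1/p),\qquad \beta=p-\ell .$$
Thus $\beta>0$ exactly when $p>0.5671\ldots$

A *lag* is a sequence of positive integers $\lambda=\lambda_n$ with $\limsup\lambda/n<1$. Let $u$ be uniform on $[n-\lambda]$, independently of the graph, and let $v=u+\lambda$.

*Density at lag $\lambda$*: $\ \delta_\lambda=\Pr[u\prec v\text{ or }v\prec u]$.

*Precision at lag $\lambda$*: $\ \theta_\lambda=\Pr[u\prec v]/\delta_\lambda$.

The *optimal curve* $\theta_*(\varepsilon,\lambda)$ is the supremum of $\theta_\lambda$ over estimators with $\delta_\lambda\ge\varepsilon$. These estimators may know $p$, $r$, the seed and $\lambda$, and may use unlimited computation. Both of our bounds are expressed through
$$Q=\frac{\lambda}{n}\,\min\{d(u),d(v)\}.$$

**Infeasibility below the resolution.** When $Q$ is small, the snapshot says almost nothing about which node came first.

**Theorem 1.** *Let $0<p<1$, $r\ge0$ and $\lambda=o(n)$. There is a constant $C$ such that for every fixed $\alpha\in(0,1)$, uniformly over estimators,*
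$$\big|\Pr[Q\le\alpha,\ u\prec v]-\Pr[Q\le\alpha,\ v\prec u]\big|\le C\sqrt\alpha+o(1).$$

**Estimators.** The RELAY estimator uses a sampling probability $q=\log^{-9}n$ and error bars $e(x)=\log^3n/\sqrt{d(x)}$.

1. *Parents.* For each $x$ with $d(x)\ge\log^8n$, give every $w$ with $d(w)>d(x)$ the score $d(x,w)/d(x)$. Let $S(x)$ be the best score. Call $x$ *resolved* if $S(x)$ exceeds the second best score by at least $\xi=1/\log\log n$, where missing scores count as zero. In that case let $\hat a(x)$ be the best-scoring node.
2. *Edge directions.* Sample each pair of nodes independently with probability $q$. For a sampled pair of resolved nodes, draw an arc $x\to y$ if $xy$ and $\hat a(x)\hat a(y)$ are edges, $\hat a(x)y$ is not an edge, and $S(x)\le S(y)+e(x)+e(y)$.
3. *Order.* Sort the strongly connected components of this digraph topologically, ordering the nodes inside each component arbitrarily.

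This takes $O(n^3)$ operations and yields a total order. The estimator RELAY$(\varepsilon)$ restricts that order to the $\lceil\sqrt\varepsilon\,n\rceil$ nodes of largest degree.

**Theorem 2.** *Let $\beta>0$ and $r\ge0$. For every lag, RELAY satisfies*
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \Pr[\,qQ\ge A,\ v\prec u\,]=0 .$$
*If $r=0$, this also holds with $q=1$ in both the algorithm and the statement.*

Theorems 1 and 2 match up to constants when $r=0$, and up to a factor $\log^9n$ when $r>0$.

**The optimal curve.** Degrees fluctuate by factors much larger than $\log^9n$, so this remaining factor does not affect the limit.

**Theorem 3.** *Let $\beta>0$, $r>0$ and $0<\varepsilon\le1$. Suppose that*
$$\frac{\log\lambda-(1-\beta)\log n}{\ell\sqrt{\log n}}\longrightarrow z\in[-\infty,\infty].$$
*Then*
$$\theta_*(\varepsilon,\lambda)\longrightarrow\frac12+\frac12\min\Big\{1,\frac{\Phi(z)^2}{\varepsilon}\Big\}.$$
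*For every such lag, the density of RELAY$(\varepsilon)$ tends to $\varepsilon$ and its precision tends to this same limit.*

For example, when $p=0.8$ and $r>0$ the resolution is $n^{0.423\ldots+o(1)}$. At lag $\lceil n^{1-\beta}\rceil$ the best total order has limiting precision $5/8$, and one quarter of the pairs can be ordered with vanishing error.

## Discussion

In this model the degree of a node determines how accurately it can be dated. This is why the optimal partial order abstains on the nodes of low degree. The optimization problem of [1] is solved asymptotically without estimating any posterior probability.

The results are asymptotic and concern a uniformly chosen pair at a given lag. The logarithmic thresholds were chosen for the proofs, and we make no claim about performance on small networks. We leave open whether the factor $\log^9n$ can be removed for $r>0$, and what resolution is achievable for high-degree nodes when $\beta\le0$.

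## Methods

Degrees grow like $t^p$ and numbers of common neighbors like $t^{p^2}$. At birth, almost all neighbors of $x$ are shared with its parent, so the shared fraction at time $n$ is about $(x/n)^{p(1-p)}$. This identifies parents.

Apart from mutations, a neighbor of $x$ that is not a neighbor of its parent must be younger than $x$. This gives the arcs. Sampling thins out the false arcs until a typical time is crossed by none of them. The main step is to show that enough true arcs remain to connect $u$ to $v$. Complete proofs are in the Supplementary Material.

---

# Supplementary Material

## 1 Model and Definitions

We write $N_t(x)$ for the neighborhood of $x$ in $G_t$, $d_t(x)=|N_t(x)|$, and $d_t(x,w)=|N_t(x)\cap N_t(w)|$. The *history* $\mathcal H_t$ consists of $G_t$ and the parents of its nodes. Positive constants $c,C$ may depend on the model and on other parameters declared fixed.

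We construct the graph from independent parents and independent uniform *coins* $U_{xy}\in[0,1]$, one for each unordered pair. For $y<x$ with $x>n_0$, the *precursor* of $\{x,y\}$ is $\{\mathrm{pa}(x),y\}$. If the precursor is an edge, then $xy$ is an edge exactly when $U_{xy}\le p$. Otherwise it is an edge exactly when $U_{xy}\le r/(x-1)$.

Every node counts as its own ancestor. For $t\ge n_0$, let $x[t]$ be the youngest ancestor of $x$ in $[t]$. The *lineage of $x$ after $T$* is the set of its ancestors larger than $T$. The nodes $j\in(n_0,x)$ are ancestors of $x$ independently, with probabilities $1/j$. Conditioning on lineages and their starting points fixes the parents of their members and affects no other variable.

For $t<u<v$, exchangeability of the Pólya urn shows that $(u[t],v[t])$ is independent of $\mathcal H_t$ and
$$\Pr[u[t]=a,\ v[t]=b]=\frac{1+\mathbf 1\{a=b\}}{t(t+1)}.\tag{1}$$
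This law does not depend on $u,v$. By Kolmogorov's theorem there is an infinite *marked process* $(\mathcal H_t,u[t],v[t])_{t\ge n_0}$ that agrees in law with the finite one at times before $u$. Comparing (1) at consecutive times gives its transitions:

* One mark, considered without the other, moves to node $j$ at step $j$ with probability $1/j$.
* Two distinct marks stay distinct. Each moves at step $j$ with probability $1/(j+1)$, and they never move together.
* In both cases, if no mark moves, the parent of $j$ is uniform.

By (1), the two marks almost surely become distinct.

## 2 Infeasibility of Ordering Below the Resolution

*Proof of Theorem 1.* Put $K=\alpha n/\lambda$, so that $K\to\infty$. Let $f(G,x,y)\in[0,1]$ be isomorphism-invariant and vanish when $d(x)>K$. It suffices to prove, uniformly in $f$, that
$$|\mathbb Ef(G_n,u,v)-\mathbb Ef(G_n,v,u)|\le C\sqrt\alpha+o(1).\tag{2}$$
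Indeed, the theorem follows by applying (2) to $\Pr[x\prec y\mid G]\,\mathbf 1\{d(x)\le K\}$ and to $\Pr[y\prec x\mid G]\,\mathbf 1\{d(x)\le K<d(y)\}$.

Fix $t$ with $\sqrt\alpha\,n\le t\le n-2\lambda$. Let $t'=t+2\lambda-1$ and $I=[t,t']$. Call $x\in\{t,t'\}$ *loose* if $\mathrm{pa}(x)<t$ and, for every $y\in I\setminus\{x\}$, we have $\mathrm{pa}(y)\ne x$ and none of $\{x,y\}$, $\{\mathrm{pa}(x),y\}$, $\{x,\mathrm{pa}(y)\}$ is an edge. We first show
$$\Pr[d(x)\le K,\ x\text{ is not loose}]\le C\sqrt\alpha+o(1).\tag{3}$$

With probability $1-o(1)$, the parent $b=\mathrm{pa}(x)$ precedes $t$. Condition on such a $b$ and on $\mathcal H_{t-1}$, and let $D=d_{t-1}(b)$. If $D>2K/p$, then $d(x)$ dominates a $\mathrm{Bin}(D,p)$ variable, so it exceeds $K$ with probability $1-O(1/K)$.

Suppose $D\le2K/p$. Let $Y$ consist of the nodes of $I\setminus\{x\}$ and their parents. Except with probability $O((D+1)\lambda/t)=O(\sqrt\alpha)$, both of the following hold:

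* $Y$ avoids $N_{t-1}(b)\cup\{b,x\}$.
* The coins $U_{xy}$ for $y\in Y$, and $U_{by}$ for $y\in I\setminus\{x\}$, all exceed $r/(t-1)$.

Induction on labels, using precursors, then shows that $b$ has no neighbor in $Y$. The same follows for $x$, because the precursor of $\{x,y\}$ is $\{b,y\}$ if $y<x$ and $\{x,\mathrm{pa}(y)\}$ if $y>x$. This proves (3).

Now move node $t$ to position $t'$ and shift the other nodes of $I$ down by one. This is a bijection $h\mapsto h'$ from histories in which $t$ is loose to histories in which $t'$ is loose.

Consider a node at position $s+1$ whose parent has $D$ earlier neighbors, and which has $J$ inherited and $R$ mutation edges. Its factor in the probability of a history is
$$s^{-1}\,p^J(1-p)^{D-J}\,(r/s)^R(1-r/s)^{s-D-R}.$$
By looseness, the bijection preserves $D,J,R$ for every node. It also preserves the product of the factors $s^{-1}$. For $r=0$ it therefore preserves probability.

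For $r>0$, the logarithm of the product of the last two factors has derivative $O((R+1)/s)$ in $s$. Hence
$$\Big|\log\frac{\Pr[h]}{\Pr[h']}\Big|\le\frac Ct\Big(\lambda+\lambda R_x+\sum_{y\in I}R_y\Big),$$
where $x$ is the moved node. The right side is the same for $h$ and $h'$, and each $R_y$ has mean at most $r$. Since $|a-b|\le(a+b)|\log(a/b)|$, we obtain $\sum_h|\Pr[h]-\Pr[h']|=O(\lambda/t)=o(1)$.

The bijection sends the pair $(t,t+\lambda)$ to $(t',t'-\lambda)$. Together with (3), this gives
$$|\mathbb Ef(G_n,t,t+\lambda)-\mathbb Ef(G_n,t',t'-\lambda)|\le C\sqrt\alpha+o(1).$$
Average over $t$. The omitted positions form a fraction $O(\sqrt\alpha)+o(1)$, so (2) follows. ∎

## 3 Recovering Parents and Edge Directions

### 3.1 Parents

Let $t_0=\lceil n/\log n\rceil$ and $F(t)=(t/n)^{p(1-p)}$.

**Lemma 3.1.** *With probability $1-o(1)$, the following hold for every $x$ with $d(x)\ge\log^8n$.*

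*(a) If $x\le t_0$, then $S(x)\le F(t_0)+e(x)$.*

*(b) If $x>t_0$ and $a=\mathrm{pa}(x)$, then $d(x)<d(a)\le2d(x)/p$. Both $S(x)$ and the score of $a$ are within $e(x)$ of $F(x)$.*

*(c) In case (b), all other scores are at most $\max\{F(a),F(t_0),pF(x)\}+e(x)$. If $a>t_0$, one of them is at least $F(a)-e(x)$.*

*Proof.* *Growth.* Let $s\ge t_0$ and let $x,w\le s$ be distinct. Take $X_t=d_t(x)$ and $h=p$, or $X_t=d_t(x,w)$ and $h=p^2$. The increments of $X_t$ lie in $\{0,1\}$ and have conditional mean $hX_t/t+O(1/t)$. With $g_t=\prod_{j=t}^{n-1}(1+h/j)\le\log n$,
$$X_n-g_sX_s=\sum_{t=s}^{n-1}g_{t+1}\,(X_{t+1}-X_t-hX_t/t).$$
Up to $O(\log^2n)$, this is a martingale with increments at most $\log n$ and total conditional variance $V\le C(X_n+1)\log^2n\log\log n$.

Freedman's inequality [14] states that a martingale starting at zero with increments bounded by $b$ satisfies $\Pr[|M|\ge y,\ V\le\sigma^2]\le2e^{-y^2/(2\sigma^2+2by)}$. Take a union bound over $s,x,w$ and the value of $X_n$, and use $g_s=(n/s)^h(1+O(1/s))$. With probability $1-o(1)$, in all cases,
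$$X_n=(n/s)^hX_s+O\big(\log^2n\,\sqrt{X_n+1}\big).\tag{4}$$
Since $d_s(x,w)\le d_s(x)$, it follows that
$$d(x,w)\le F(s)\,d(x)+O\big(\log^2n\,\sqrt{d(x)+1}\big).\tag{5}$$

*Births.* By Chernoff bounds, with probability $1-o(1)$, every $y>t_0$ with parent $a$ is born with at most $\log n$ mutation edges, and
$$d_y(y,w)=p\,d_y(a,w)+O\big(\log n\,\sqrt{d(a,w)+1}\big)\quad\text{for all }w<y.$$
In particular $d_y(y)=d_y(y,a)+O(\log n)$. Write $X\simeq Y$ when $|X-Y|\le C\log^2n\sqrt{X+Y+1}$. Applying (4) at $s=y$ gives
$$d(y)\simeq p\,d(a),\qquad d(y,w)\simeq p\,d(a,w)\quad(w<y,\ w\ne a),\tag{6}$$
$$d(y,a)=F(y)\,d(y)+O\big(\log^2n\,\sqrt{d(y)+1}\big).\tag{7}$$

*Scores.* Fix $x$ with $d=d(x)\ge\log^8n$. Put $s=\max\{x,t_0\}$ and $E=\sqrt d\,\log^2n$, so that $E=o(d\,e(x))$. For $w>s$, iterate (6) along the lineage of $w$ after $s$. The errors sum geometrically, and we obtain
$$\begin{aligned}w[s]=x&\ \Longrightarrow\ d(w)\le pd+O(E)<d,\\ w[s]\ne x&\ \Longrightarrow\ d(x,w)\le p\,d(x,w[s])+O(E).\end{aligned}\tag{8}$$
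Thus every node that receives a score has $w[s]\ne x$. By (5) and (8),
$$d(x,w)\le F(s)\,d+O(E)\quad\text{whenever }w[s]\ne x.\tag{9}$$
This proves (a). Together with (6) and (7), it proves (b).

For (c), let $w\ne a$ receive a score. If $w>x$, then (8) and (5) give $d(x,w)\le pF(x)d+O(E)$. If $w<x$, then $d(x,w)=p\,d(a,w)+O(E)$ by (6). Put $s'=\max\{a,t_0\}$ and distinguish two cases.

* If $w[s']\ne a$, then (9) applied to $a$ gives $d(x,w)\le F(s')d+O(E)$.
* If $w[s']=a$, then (8) applied to $a$ gives $d(w)\le d+O(E)$. Now (5) for the pair $(w,a)$ at time $x$ gives $d(x,w)\le pF(x)d+O(E)$.

Finally, let $a>t_0$. By (6) and (7), the node $\mathrm{pa}(a)$ has degree larger than $d$ and has $F(a)d+O(E)$ common neighbors with $x$. ∎

Let $\mathcal G$ be the event in Lemma 3.1. Since $e(x)\le1/\log n=o(\xi)$ and $F(t_0)=o(\xi)$, the lemma has two immediate consequences on $\mathcal G$ for large $n$.

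**(R1)** If $x$ is resolved, then $x>t_0$ and $\hat a(x)=\mathrm{pa}(x)$. Moreover, either $\mathrm{pa}(x)\le t_0$ or $F(\mathrm{pa}(x))\le F(x)-\xi/2$.

**(R2)** For fixed $\gamma>0$, every $x\ge\gamma n$ with $\mathrm{pa}(x)\le(1-\gamma)x$ and $d(x)\ge\log^8n$ is resolved.

### 3.2 False arcs

An arc $x\to y$ is *false* if $y<x$. Such an arc *crosses* the times $t$ with $y\le t<x$.

**Lemma 3.2.** *On $\mathcal G$, there are no false arcs if $r=0$. In general, the expected number of crossed times, counted on $\mathcal G$, is $O(qn\log^8n)$.*

*Proof.* Let $x\to y$ be false, and put $a=\mathrm{pa}(x)$ and $b=\mathrm{pa}(y)$. By (R1), $xy$ is a mutation edge. This proves the first claim.

The score condition in Step 2 gives $F(x)-F(y)\le2e(x)+2e(y)<\xi/2$, so $a<y$ by (R1). Since $F'\ge p(1-p)/n$, the same inequality and Lemma 3.1(b) give
$$\min\{d_{y-1}(a),d_{y-1}(b)\}\le K_{xy}:=\frac{Cn^2\log^6n}{(x-y)^2}.$$
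Also $ab$ is an edge of $G_{y-1}$. That graph has at most $2K_{xy}(y-1)$ ordered adjacent pairs satisfying this degree bound. Given $\mathcal H_{y-1}$, the parents of $x$ and $y$ form such a pair with probability at most $2K_{xy}/(x-1)$.

Independently of this, $U_{xy}\le r/(x-1)$ must hold and the pair must be sampled. The expected number of crossed times is therefore at most
$$\sum_{t_0<y<x\le n}(x-y)\,\frac{2K_{xy}}{x-1}\cdot\frac{qr}{x-1}\le Cqn^2\log^7n\sum_{x>t_0}x^{-2}=O(qn\log^8n).\qquad∎$$

## 4 Paths Through Short Time Windows

From now on $\beta>0$, so $p>1/2$ and $\ell<1$. Set
$$\epsilon_0=\frac{\min\{\beta,1-p\}}{12},\qquad k_0=3+\Big\lceil\frac8{1-p}\Big\rceil,\qquad\eta=\frac{(1-p)\ell}4 .$$

### 4.1 Rays

A *ray* from $a\le T$ is a set $L\subseteq(T,n]$ with the prescription that each element has the preceding one as its parent, the first having parent $a$. Its *position* at time $t$ is the largest element of $(L\cup\{a\})\cap[t]$. Its *tip* is its position at time $n$. Put
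$$m_L(t)=(t/T)^p\,p^{|L\cap(T,t]|}.$$

Call $L$ *$B$-regular* if $|L\cap(T,t]|\le(1+\epsilon_0)\log(t/T)+B$ for all $t\ge T$. The $i$th element of such a set is at least $Te^{(i-B)/2}$. Consequently, with constants depending on $B$ but not on $T$,
$$m_L(t)\ge c\,(t/T)^{\beta/2},\qquad\sum_{j\in L}\frac1j\le\frac CT,\qquad\sum_{j>T}\frac{1/j+\mathbf 1\{j\in L\}}{m_L(j)}\le C.\tag{10}$$

Suppose $L$ contains each $j\in(T,n']$ independently with probability $h/j$, where $h\le1$. Then, except with probability $Ce^{-cB}$,
$$\big|\,|L\cap(T,t]|-h\log(t/T)\,\big|\le\epsilon_0\log(t/T)+B\qquad(T\le t\le n').\tag{11}$$
This follows from the maximal inequality for the supermartingales $\exp\big(\vartheta|L\cap(T,t]|-(e^\vartheta-1)\sum_{T<j\le t}h/j\big)$, with small $\vartheta$ of either sign. In particular, the lineage of a given node after a given time is $B$-regular except with probability $Ce^{-cB}$.

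**Lemma 4.1.** *Fix $k$ and $B$. Condition on $\mathcal H_T$, on at most $k+1$ disjoint $B$-regular rays, and on any coins between nodes of these rays, starting points included. Let $L$ be one of the rays, starting at $a$. Let $Z\subseteq N_T(a)$ be nonempty and contain no starting point. Then the tip of $L$ has degree at least $c\,m_L(n)$ with probability at least $1-C/|Z|$.*

*Proof.* Let $D_t$ count the neighbors of the position of $L$ at time $t$ whose edge descends, by inheritance alone, from an edge between $a$ and $Z$ in $G_T$. No conditioned coin is involved in these edges.

If $j\in L$, then $D_j$ is conditionally $\mathrm{Bin}(D_{j-1},p)$. If $j$ is in another ray, then $D_j=D_{j-1}$. Otherwise $D$ increases by one with probability $pD_{j-1}/(j-1)$.

Let $\tilde m_t$ be the product up to time $t$ of the corresponding factors $p$, $1$ and $1+p/(j-1)$. By (10), $\tilde m_t$ is within constant factors of $m_L(t)$. The martingale $D_t/\tilde m_t$ has mean $|Z|$ and variance at most
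$$C|Z|\sum_{j>T}\frac{1/j+\mathbf 1\{j\in L\}}{m_L(j)}\le C|Z|.$$
Chebyshev's inequality completes the proof. ∎

### 4.2 Counting paths

A *$(k,M)$-frame* from $a_0$ to $a_k\ne a_0$ is a sequence of disjoint node sets $\{a_0\},V_1,\dots,V_{k-1},\{a_k\}$, with $|V_i|=M$, in which consecutive sets are completely joined.

**Lemma 4.2.** *Fix $k\ge k_0$, $B$ and $\gamma\in(0,1)$. There are $C$ and $T_0$ such that the following holds for $M\ge2$, $T\ge T_0$, $\log^{-9}n\le q\le1$, and $n$ large in terms of $T$.*

*Condition on a history $\mathcal H_T$ containing a $(k,M)$-frame from $a_0$ to $a_k$. Condition also on disjoint $B$-regular rays $L_0,L_k$ from these nodes, with tips $x_0,x_k$. Let $W_1<\dots<W_{k-1}$ be disjoint intervals of $w$ integers in $(\gamma n,n]$, where*
$$w\ge n^{1-\beta-\eta},\qquad qw\min\{m_{L_0}(n),m_{L_k}(n)\}\ge n.\tag{12}$$

*(a) With probability at least $1-C/M$, there is a path $x_0x_1\cdots x_k$ with $x_i\in W_i$ for $0<i<k$.*

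*(b) Suppose also that $x_0\ge\gamma n$, that $x_0$ and $\mathrm{pa}(x_k)$ precede $W_1$, and that $x_k$ follows $W_{k-1}$. With probability at least $1-C/M$, there is such a path with these further properties:*

* *all its nodes have degree at least $\log^8n$;*
* *$\mathrm{pa}(x_i)\le\gamma n/2$ for $0<i<k$;*
* *for each $i<k$, the pair $\{x_i,x_{i+1}\}$ is sampled, $\{\mathrm{pa}(x_i),\mathrm{pa}(x_{i+1})\}$ is an edge, and $\{\mathrm{pa}(x_i),x_{i+1}\}$ is not.*

*Proof.* We may enlarge $B$. Enumerate each $V_i$ by $[M]$, and let $n'=\lfloor\gamma n/2\rfloor$.

*Templates.* A template $\omega$ consists of an index in $[M]$ and, for $0<i<k$, a set $L_i\subseteq(T,n']$ and a node $x_i\in W_i$. Its $i$th ray is $L_i\cup\{x_i\}$, started at the node of $V_i$ with the chosen index.

Define a probability measure $\mu$ on templates by independent choices: the index and the $x_i$ are uniform, and each $j$ belongs to $L_i$ with probability $p/j$.

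Call $\omega$ *admissible* if all $k+1$ rays are disjoint and each $L_i$, $0<i<k$, satisfies (11) with $h=p$. By (10), the $\mu$-probability that two rays meet is $O(1/T)+O(\log n/w)$. Hence admissible templates have mass at least $1/2$ when $B$, $T_0$ and $n$ are large.

For admissible $\omega$, let $E_\omega$ be the event that the following requirements hold.

1. The parents are as prescribed by the rays.
2. Whenever a ray moves to a node $j$, the coin between $j$ and the current position of each adjacent ray is at most $p$.
3. In case (b) only: for each $i<k$, the pair $\{x_i,x_{i+1}\}$ is sampled and $U_{\mathrm{pa}(x_i),x_{i+1}}>p$.

These requirements concern distinct independent variables. On $E_\omega$, the positions of consecutive rays are adjacent at all times from $T$ on, which gives the path. In case (b), their positions at time $x_i-1$ are $\mathrm{pa}(x_i)$ and $\mathrm{pa}(x_{i+1})$, so these are adjacent. Requirement 3 gives the non-edge, because $r/(x_{i+1}-1)\le p$.

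Consider the weighted count
$$X=\sum_{\omega\text{ admissible}}\mu(\omega)\,\frac{\mathbf 1_{E_\omega}}{\Pr[E_\omega]}.$$
Then $\mathbb EX\ge1/2$. We claim that $\operatorname{Var}X\le C/M$.

*Shared requirements.* For admissible $\omega,\omega'$, put
$$R=\frac{\Pr[E_\omega\cap E_{\omega'}]}{\Pr[E_\omega]\Pr[E_{\omega'}]}.$$
If the requirements conflict, then $R=0$. Otherwise $R$ is the reciprocal of the probability of the shared requirements.

Suppose there is no conflict and some node lies on an interior ray of both templates. Following its parents back shows that the two rays have the same starting point and agree up to that node. Every requirement involves a node of an interior ray. Thus templates with different indices share no requirement, and $R\le1$.

The indices agree with probability $1/M$. It therefore suffices to bound by a constant the $\mu\otimes\mu$-mean of $R$ on admissible pairs, given equal indices.

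For $0<i<k$, let $\tau_i=\min(L_i\triangle L_i')$, with $\tau_i=n+1$ if $L_i=L_i'$. Set $\tau_0=\tau_k=n+1$, and write
$$s_i=\log(\tau_i/T),\qquad P_i=L_i\cap(T,\tau_i),\qquad\chi_i=\mathbf 1\{L_i=L_i',\ x_i=x_i'\}.$$
The shared parents of ray $i$ contribute at most $n^{\chi_i}\prod_{j\in P_i}j$ to $R$.

A coin of requirement 2 between rays $i$ and $i+1$ at time $j$ is shared only if both rays have the same positions at time $j$ in the two templates. This forces $j<\min\{\tau_i,\tau_{i+1}\}$.

For $i=0$ there are thus at most $|L_0\cap(T,\tau_1)|+|P_1|+1$ shared coins, and the case $i=k-1$ is symmetric. For each other $i$, (11) bounds their number by $2(p+\epsilon_0)\min\{s_i,s_{i+1}\}+C$. We charge these coins to the rays $2,\dots,k-2$, using
$$\sum_{i=1}^{k-2}\min\{s_i,s_{i+1}\}\le\sum_{i=1}^{k-2}\frac{(i-1)s_i+(k-2-i)s_{i+1}}{k-3}=\frac{k-2}{k-3}\sum_{i=2}^{k-2}s_i .$$

The coins of requirement 3 contribute at most $(1-p)^{-k}$. A shared sampled pair contributes $1/q$ and requires $\chi_i=1$ at its interior endpoints. We charge the first and last pairs to rays $1$ and $k-1$, and every other pair to an endpoint in $[2,k-2]$.

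Altogether $R\le C\prod_{i=1}^{k-1}R_i$, where
$$R_1=(n/q)^{\chi_1}\,p^{-|P_1|-|L_0\cap(T,\tau_1)|}\prod_{j\in P_1}j,$$
the factor $R_{k-1}$ is defined symmetrically, and for $2\le i\le k-2$,
$$R_i=(n/q^2)^{\chi_i}\,e^{bs_i}\prod_{j\in P_i}j,\qquad b=2(p+\epsilon_0)\ell\,\frac{k-2}{k-3}.$$

*Summation.* Drop the disjointness condition but keep (11). The mean then factors over the rays. Write $\bar R_i$ for the mean of the $i$th factor.

Let $\mu_\tau(P)$ be the $\mu$-probability that $L_i\cap(T,\tau)=P$. For every prefix allowed by (11), the second bound in (10) gives
$$\mu_\tau(P)\prod_{j\in P}j=p^{|P|}\prod_{\substack{T<j<\tau\\ j\le n',\ j\notin P}}\Big(1-\frac pj\Big)\le C\,p^{|P|}\,(T/\tau)^p.\tag{13}$$
For $\tau\le n'$, the event $(\tau_i,P_i)=(\tau,P)$ has probability at most $2\mu_\tau(P)^2/\tau$. For $\tau=n+1$ it has probability $\mu_\tau(P)^2$, and then $\chi_i=1$ with conditional probability $1/w$.

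Apply (13) to one factor $\mu_\tau(P)$ and sum the other over $P$. For the first ray the powers $p^{|P|}$ cancel, so (10) and (12) give
$$\bar R_1\le C\sum_{\tau>T}\frac1{\tau\,m_{L_0}(\tau)}+\frac C{m_{L_0}(n)}\Big(1+\frac n{qw}\Big)\le C.$$
The same bound holds for $\bar R_{k-1}$.

For the other rays, (11) gives $p^{|P|}\le C(T/\tau)^{(p-\epsilon_0)\ell}$. By the choice of $\epsilon_0$ and $k_0$,
$$p+(p-\epsilon_0)\ell-b=\beta+\ell\Big(1-p-3\epsilon_0-\frac{2(p+\epsilon_0)}{k-3}\Big)\ge\beta+2\eta .$$
Hence, by (12) and for $n$ large in terms of $T$,
$$\bar R_i\le C\sum_{\tau>T}\frac1\tau\Big(\frac T\tau\Big)^{\beta+2\eta}+C\Big(\frac Tn\Big)^{\beta+2\eta}\Big(1+\frac n{q^2w}\Big)\le C .$$
None of these constants depends on $T$ or $M$. The claim follows, and so $\Pr[X<1/4]\le C/M$. This proves (a).

*Degrees.* Let $X'$ be the part of $X$ coming from templates for which some $x_i$ has degree below $\log^8n$. Given $E_\omega$, apply Lemma 4.1 to each ray, with $B+1$ in place of $B$. Take $Z$ to be the $M-1$ unused nodes of an adjacent interior layer of the frame. By the first bound in (10), we obtain $\mathbb EX'\le C/M$. Thus $X\ge1/4>X'$ with probability at least $1-C/M$, which proves (b). ∎

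### 4.3 Existence of frames

**Lemma 4.3.** *For every $\zeta>0$ there is $K\ge k_0$ with the following property. For all $M,T_0$ there is $T_1$ such that, whenever $T_1<u<v\le n$, one of the following holds with probability at least $1-\zeta$:*

* *$r=0$ and one of $u,v$ is isolated;*
* *for some $T\in[T_0,T_1]$ and $k\in\{K,K+1\}$, the graph $G_T$ has a $(k,M)$-frame from $u[T]$ to $v[T]$.*

*Proof.* We work in the infinite marked process. Let $\mathcal S$ be the event that each mark is non-isolated infinitely often.

If $r>0$, a mark is non-isolated after step $t$ with conditional probability at least $c/t$. Hence $\Pr[\mathcal S]=1$ by the conditional Borel–Cantelli lemma. If $r=0$, isolation is permanent and hereditary, so outside $\mathcal S$ one mark is eventually isolated forever.

*Walks produce frames.* Suppose that at a large time $t$ a walk of length $k\ge2$ joins a mark to a different node, which may be the other mark. With conditional probability at least $c(k,M)>0$, the following all happen during $(t,2t]$:

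* the marks in question do not move;
* every interior node of the walk has at least $kM$ children;
* after $M$ distinct children are assigned to each interior position of the walk, all edges between consecutive positions are inherited.

Indeed, the first event has probability at least $1/4$. Given it, the numbers of children of distinct nodes converge to independent Poisson$(\log2)$ variables. The third event needs only boundedly many coins to be at most $p$.

The result is a $(k,M)$-frame. By conditional Borel–Cantelli, if such walks exist at infinitely many times, then almost surely so do frames.

*Each mark stays near a fixed node.* Fix an odd $k_1\ge k_0$. A non-isolated mark has a walk of length $k_1$ to a neighbor, going back and forth along one edge. Therefore, on $\mathcal S$ and for any $M'$, there is an arbitrarily late finite stopping time $T$ with a $(k_1,M')$-frame from $u[T]$ to some node $b$.

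Apply Lemma 4.2(a) at a later time $t$, with the lineage of the mark and the empty ray at $b$ as end rays. Take $q=1$, $\gamma=1/2$ and $w=\lfloor t/(2k_1)\rfloor$. Choosing first $B$ and then $M'$ large gives
$$\limsup_{t\to\infty}\Pr[\mathcal S,\ \mathrm{dist}_{G_t}(u[t],b)>k_1]\le\zeta/5 .$$
The same holds for $v[t]$ and some node $b'$.

*The fixed nodes become connected.* If $r=0$, the non-isolated nodes form one component, since the seed is connected.

Let $r>0$. Theorem 3 of [10] (arXiv version) states that for $r=0$ the degree of a non-isolated initial node, divided by $t^p$, converges almost surely to a positive limit. The degree chains of $b$ and $b'$ dominate chains of that kind, so both degrees are almost surely at least of order $t^p$.

Node $t+1$ joins both $b$ and a neighbor of $b'$ with conditional probability at least $c\,d_t(b)(d_t(b')-1)/t^2$. The sum of these probabilities diverges because $p>1/2$. Hence $b$ and $b'$ are eventually connected.

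*Conclusion.* The distance between $b$ and $b'$ never increases. There is therefore a $K\ge k_0$, depending only on $\zeta$ and the model, such that
$$\limsup_{t\to\infty}\Pr[\mathcal S,\ \mathrm{dist}_{G_t}(u[t],v[t])>K]\le3\zeta/5 .$$
By Fatou's lemma, on $\mathcal S$ and outside an event of probability $3\zeta/5$, the marks are within distance $K$ infinitely often. They are eventually distinct, so walks of length $K$ or $K+1$ join them infinitely often. The first step now gives frames of any prescribed width $M$ at arbitrarily late times. Taking $T_1$ large completes the proof. ∎

When we use this lemma, $T$ is the first time with the stated property. Given $T$, $\mathcal H_T$, $u[T]$ and $v[T]$, the two lineages after $T$ have their original law conditioned on $u[T]\ne v[T]$. That event has probability at least $1/3$ by (1). Hence the lineages are disjoint, and both are $B$-regular except with conditional probability $Ce^{-cB}$.

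## 5 Estimators and Their Properties

### 5.1 Degrees of two nodes

Let $H_x$ be the number of non-seed ancestors of $x$, and put $m(x)=n^pp^{H_x}$.

**Lemma 5.1.** *Let $\beta>0$ and fix $\gamma>0$. Uniformly over $\gamma n\le u<v\le n$:*

*(a) the pair $(H_u-\log n,\ H_v-\log n)/\sqrt{\log n}$ converges in law to two independent standard normal variables;*

*(b) for $x\in\{u,v\}$, the ratio $d(x)/m(x)$ is bounded in probability;*

*(c) if $r>0$, so is $m(x)/d(x)$.*

*Proof.* (a) Fix $T$ and condition on $u[T]\ne v[T]$, an event of probability $1-2/(T+1)$. By Section 1, the nodes $j\in(T,u)$ contribute independent bounded vectors to $(H_u,H_v)$. The total means and variances are $\log n+O(1)$, and the covariance is $O(1)$. The contribution of all other nodes is bounded in probability. Apply the central limit theorem and let $T\to\infty$.

(b) Condition on the lineage $L$ of $x$ after $n_0$, and put $D_j=d_j(x[j])$. The conditional mean of $D_j$ is at most $pD_{j-1}+r$ if $j\in L$. Otherwise it is at most $(1+p/(j-1))D_{j-1}+r/(j-1)$. Iterating gives
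$$\mathbb E[d(x)\mid L]\le C\,m(x)\Big(1+\sum_{j>n_0}\frac{1/j+\mathbf 1\{j\in L\}}{m_L(j)}\Big).$$
Now use (10), (11) and Markov's inequality.

(c) Take a frame from Lemma 4.3 and apply Lemma 4.1 to the lineage $L$ of $x$ after $T$, with $Z$ the adjacent layer. Outside an event of arbitrarily small probability, $d(x)\ge c\,m_L(n)\ge c\,m(x)/T_1$. ∎

### 5.2 The resolution of RELAY

*Proof of Theorem 2.* By Lemma 5.1, $d(u)\le n^{\beta+o(1)}$ in probability. Thus $Q\to0$ in probability along those $n$ with $\lambda<n^{1-\beta-\eta/2}$, and we may assume $\lambda\ge n^{1-\beta-\eta/2}$.

Fix $\zeta>0$ and choose constants in the following order.

1. Choose $\gamma\in(0,1/2)$ so that, with probability at least $1-\zeta$, we have $u\ge\gamma n$, $\mathrm{pa}(u)\le(1-\gamma)u$ and $\mathrm{pa}(v)\le(1-\gamma)v$.
2. Take $K$ from Lemma 4.3. Choose $B$ so that the lineages $L_0,L_k$ of $u,v$ after the frame time are $B$-regular with conditional probability at least $1-\zeta$.
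3. Choose $M$ and $T_0$ so that Lemma 4.2 has failure probability at most $\zeta$ for $k\in\{K,K+1\}$. Take the corresponding $T_1$ from Lemma 4.3.
4. By Lemma 5.1(b), take $A$ so large that $d(x)\le\sqrt A\,m(x)$ for both $x\in\{u,v\}$ with probability at least $1-\zeta$, and that $\sqrt A\ge2(K+1)T_1$.

Suppose that $qQ\ge A$ and that the events in choices 1, 2 and 4, and the event of Lemma 4.3, all hold. Neither node is isolated, so there is a frame at some time $T\le T_1$.

Let $\lambda'=\min\{\lambda,n/\log n\}$ and $w=\lfloor\lambda'/k\rfloor$. Place $k-1$ consecutive windows of length $w$ immediately before $v$. For large $n$ they follow both $u$ and $\mathrm{pa}(v)$.

The first condition in (12) holds by our assumption on $\lambda$. If $\lambda'<\lambda$, the second follows from (10). If $\lambda'=\lambda$, then
$$qw\,m_{L_0}(n)\ge\frac{q\lambda}{2k}\cdot\frac{m(u)}{T_1}\ge\frac{q\lambda\,d(u)}{2kT_1\sqrt A}\ge n,$$
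and likewise for $L_k$.

Thus all hypotheses of Lemma 4.2(b) hold. They depend only on $\mathcal H_T$ and the two rays, so the probability that they hold while the conclusion fails is at most $\zeta$.

On $\mathcal G$, every node of the resulting path is resolved by (R2), and its parent is correctly identified by (R1). Since $x_i<x_{i+1}$, Lemma 3.1(b) gives the score condition of Step 2. The digraph therefore contains a directed path from $u$ to $v$.

A directed path from $v$ to $u$ would contain a false arc crossing time $u$. Since $u$ is uniform and independent of the graph, Lemma 3.2 shows that this has probability $o(1)$, for either choice of $q$ in the theorem. If there is no such path, Step 3 places $u$ before $v$.

We conclude that $\Pr[qQ\ge A,\ v\prec u]\le5\zeta+o(1)$ for all large $A$. ∎

### 5.3 The optimal curve

*Proof of Theorem 3.* Put
$$Z_x=\frac{\beta\log n-\log d(x)}{\ell\sqrt{\log n}},$$
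with $Z_x=+\infty$ if $x$ is isolated. By Lemma 5.1, $(Z_u,Z_v)$ converges to a pair of independent standard normal variables. If $z_n$ denotes the normalized lag in the theorem, then
$$\log Q=\ell\sqrt{\log n}\,\big(z_n-\max\{Z_u,Z_v\}\big).$$

Let $\mathcal B=\{\max\{Z_u,Z_v\}<z\}$, so that $\Pr[\mathcal B]\to\Phi(z)^2$. Since $\log(1/q)=o(\sqrt{\log n})$, for fixed $\alpha$ and $A$ each of the events $\{Q>\alpha\}$ and $\{qQ\ge A\}$ differs from $\mathcal B$ by an event of probability $o(1)$.

If $z<\infty$, then $\lambda=o(n)$ and Theorem 1 applies. Letting $\alpha\to0$ gives, uniformly over estimators,
$$\Pr[\mathcal B^c,\ u\prec v]-\Pr[\mathcal B^c,\ v\prec u]=o(1).\tag{14}$$
If $z=\infty$, then (14) holds because $\Pr[\mathcal B^c]\to0$. Every estimator satisfies
$$\theta_\lambda=\frac12+\frac{\Pr[u\prec v]-\Pr[v\prec u]}{2\delta_\lambda}.\tag{15}$$
By (14), the numerator is at most $\Phi(z)^2+o(1)$. Together with $\theta_\lambda\le1$, this proves the upper bound on $\theta_*$.

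For the lower bound, Lemma 5.1 and a second moment calculation show that, for each real $y$, the fraction of nodes with $Z_x\le y$ tends to $\Phi(y)$ in probability. Choose $y\in(-\infty,\infty]$ with $\Phi(y)=\sqrt\varepsilon$. Up to an event of probability $o(1)$, RELAY$(\varepsilon)$ compares $u$ and $v$ exactly when $\max\{Z_u,Z_v\}\le y$. Its density therefore tends to $\varepsilon$.

By Theorem 2, the probability that it errs on $\mathcal B$ tends to zero. By (14), the pairs outside $\mathcal B$ contribute $o(1)$ to the numerator in (15). That numerator consequently tends to
$$\Phi(\min\{y,z\})^2=\min\{\varepsilon,\Phi(z)^2\},$$
which gives the stated precision.

For $\varepsilon=1$ the density constraint holds exactly. For $\varepsilon<1$, use RELAY$(\varepsilon')$ with $\varepsilon'>\varepsilon$, which meets the constraint for large $n$, and let $\varepsilon'\downarrow\varepsilon$. ∎
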